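# Discrete-Time LQ Stochastic Nonzero-Sum Difference Games with Nearly Constant Random Coefficients: A Sharp Threshold for Closed-Loop Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a stationary closed-loop Nash equilibrium of a two-person linear-quadratic (LQ) stochastic difference game survives, uniformly in the horizon, when the coefficients become slightly random. Assume positive definite weights and a nondegenerate stationary solution of the cross-coupled Riccati equations (CCREs). We prove that the perturbed CCREs are solvable on every horizon, with an error proportional to the perturbation, if and only if a growth rate $\varrho$ of the linearized equations is less than one. This rate depends on the law of the noise, and it can exceed one when the deterministic Riccati recursion is a local contraction. For a scalar state we compute its worst case over all unit-variance martingale difference noises in closed form. We also construct scalar games, with Gaussian noise for instance, whose CCREs are uniquely solvable for all nonnegative deterministic terminal weights. After an exponentially small random change of one terminal weight, these games have no closed-loop Nash equilibrium.

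## 1. Introduction

Closed-loop Nash equilibria of LQ games are computed from coupled Riccati equations. The discrete-time theory is presented by Başar and Olsder [2], and the continuous-time stochastic theory with deterministic coefficients by Sun and Yong [11]. In discrete time, each backward step requires solving a linear system that couples the two players' gains. Convexity of the costs does not make this system invertible.

Recent work on long horizons treats the Riccati recursion as a dynamical system. Nortmann et al. [5] test local convergence of iterative schemes through their Jacobians. Salizzoni, Hall and Kamgarpour [9] identify the fixed points of the recursion with stationary equilibria and study their attraction numerically; see also [10]. Huang et al. [3] give parameter conditions under which the recursion is a contraction. In all of these works the coefficients are deterministic.

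Meng and Wu [4] allow the coefficients and weights to depend on the past of a scalar martingale difference noise. They derive the CCREs and construct an equilibrium from a solution, but leave solvability open [4, Remark 3.2]. Their equations involve the conditional correlation between the next Riccati matrix and the current noise, a term that vanishes for deterministic data. This suggests a question: *if a constant-coefficient game is well behaved on every horizon, does it remain so when its coefficients are made slightly random?* We show that it need not, and we determine exactly when a nondegenerate stationary solution is robust.

The closest precedent we know lies outside game theory. For linear regime-switching rational expectations models, Barthélemy and Marx [1] characterize uniqueness of bounded solutions by the growth of expected norms of matrix products. They also show that this test is stricter than the Markovian one. Such a growth rate is known as the $1$-radius. We borrow the associated extremal norms and invariant convex sets from Protasov [7, 8]; see also [6]. The contributions of this paper are the following.

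(i) **Sharp threshold.** In any dimension, under positive definite weights, a nondegenerate stationary solution is robust to all small adapted perturbations exactly when $\varrho<1$ (Theorem 3.3). When $\varrho>1$, terminal perturbations of order $\varrho^{-N}$ move the equilibrium costs by a fixed amount (Theorem 3.4). If in addition the noise is i.i.d. and the solution is deterministically stable, coefficients that remember $d$ steps are tolerated up to size $\varrho^{-d+o(d)}$ (Theorem 3.5).

(ii) **Closed form.** For a scalar state, the worst case of $\varrho$ over all noises allowed in [4] is given by the spectral radius of one $4\times4$ matrix (Theorem 4.1). The familiar Kronecker formulas for the $p$-radius require an even $p$ or an invariant cone [6, 7]. Here $p=1$ and no cone is assumed.

(iii) **Loss of solvability.** With control-dependent noise, an exponentially small random perturbation can destroy every closed-loop Nash equilibrium. This happens in scalar games whose deterministic recursion converges globally (Theorem 4.3).

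Section 2 fixes the setting. Section 3 establishes the threshold, Section 4 treats a scalar state, and Section 5 concludes. Appendix A records the linearization.

## 2. Preliminaries

Let $\mathfrak N_*$ be the set of laws on $\mathbb R$ with mean $0$ and variance $1$, and fix a nonempty convex set $\mathfrak N\subseteq\mathfrak N_*$. For a sequence $(\omega_k)_{k\ge0}$, put $\mathcal F_k=\sigma(\omega_0,\dots,\omega_k)$, let $\mathcal F_{-1}$ be trivial, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$.

The sequence is an *$\mathfrak N$-noise* if the law of $\omega_k$ given $\mathcal F_{k-1}$ is a Borel kernel with values in $\mathfrak N$. Thus $\mathfrak N=\{\mu\}$ gives i.i.d. noise, and $\mathfrak N=\mathfrak N_*$ gives all the noises of [4].

A process is *adapted* if its $k$th term is $\mathcal F_{k-1}$-measurable. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for its essential supremum, and $\operatorname{spr}$ for the spectral radius. The space of pairs of symmetric $n\times n$ matrices is $\mathbb H$.

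The state $x_k\in\mathbb R^n$ is driven by controls $u_k\in\mathbb R^m$ and $v_k\in\mathbb R^l$:

$$x_{k+1}=a_kx_k+b_ku_k+c_kv_k,\qquad x_0=\xi,\qquad 0\le k<N,$$

where $a_k=A_k+\omega_kD_k$, $b_k=B_k+\omega_kE_k$ and $c_k=C_k+\omega_kF_k$. The costs are

$$\begin{aligned}
\mathcal J_1&=\tfrac12\mathbb E\Big[\langle G_Nx_N,x_N\rangle+\sum_{k<N}\big(\langle Q_kx_k,x_k\rangle+2\langle L_kx_k,u_k\rangle+\langle R_ku_k,u_k\rangle\big)\Big],\\
\mathcal J_2&=\tfrac12\mathbb E\Big[\langle H_Nx_N,x_N\rangle+\sum_{k<N}\big(\langle P_kx_k,x_k\rangle+2\langle M_kx_k,v_k\rangle+\langle S_kv_k,v_k\rangle\big)\Big].
\end{aligned}$$

Collect the coefficients in $\vartheta_k=(A,B,C,D,E,F,Q,L,R,P,M,S)_k$, with $Q_k,R_k,P_k,S_k$ symmetric.

**Assumption 2.1.** The process $\vartheta$ is bounded and adapted. The weights $G_N,H_N\succeq0$ are bounded and $\mathcal F_{N-1}$-measurable. The weights $R_k,S_k$ are uniformly positive definite, $Q_k\succeq L_k^\top R_k^{-1}L_k$, and $P_k\succeq M_k^\top S_k^{-1}M_k$.

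**Problem 2.1** ([4]). Find strategies $u=\Pi^1x+\Sigma^1$ and $v=\Pi^2x+\Sigma^2$, with $\Pi^i$ bounded and adapted and $\Sigma^i$ square integrable and adapted, such that for every $\xi$ neither player can lower their cost by changing $(\Pi^i,\Sigma^i)$ alone. Such strategies form a *closed-loop Nash equilibrium*.

Put $z_k=a_k+b_k\Pi_k^1+c_k\Pi_k^2$. Written without inverses, the CCREs of [4] consist of the gain equations

$$\begin{aligned}
\mathcal E^1_k&:=L_k+R_k\Pi^1_k+\mathbb E_k[b_k^\top T^1_{k+1}z_k]=0,\\
\mathcal E^2_k&:=M_k+S_k\Pi^2_k+\mathbb E_k[c_k^\top T^2_{k+1}z_k]=0,
\end{aligned}\tag{2.1}$$

and the Lyapunov equations

$$\begin{aligned}
T^1_k&=Q_k+L_k^\top\Pi^1_k+\Pi_k^{1\top}L_k+\Pi_k^{1\top}R_k\Pi^1_k+\mathbb E_k[z_k^\top T^1_{k+1}z_k],\\
T^2_k&=P_k+M_k^\top\Pi^2_k+\Pi_k^{2\top}M_k+\Pi_k^{2\top}S_k\Pi^2_k+\mathbb E_k[z_k^\top T^2_{k+1}z_k],
\end{aligned}\tag{2.2}$$

with $T_N=(G_N,H_N)$. Solutions are always required to be bounded and adapted. Equations (2.1) are a linear system for the gains, with *stage matrix*

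$$\Upsilon_k=\begin{pmatrix}R_k+\mathbb E_k[b_k^\top T^1_{k+1}b_k]&\mathbb E_k[b_k^\top T^1_{k+1}c_k]\\ \mathbb E_k[c_k^\top T^2_{k+1}b_k]&S_k+\mathbb E_k[c_k^\top T^2_{k+1}c_k]\end{pmatrix}.$$

By backward induction, a solution whose stage matrices are all invertible is the only solution.

The next proposition follows the argument of [4, Section 4]. We state it in a form that does not need the transition matrix to be invertible.

**Proposition 2.2.** Let Assumption 2.1 hold.

(i) If $(T,\Pi)$ solves the CCREs, then $(\Pi^1,0;\Pi^2,0)$ is a closed-loop Nash equilibrium with costs $\frac12\langle T^i_0\xi,\xi\rangle$.

(ii) If $(\Pi^1,\Sigma^1;\Pi^2,\Sigma^2)$ is a closed-loop Nash equilibrium and $T$ solves (2.2) with these gains, then $\mathcal E^i_k\mathbb X_k=0$ a.s. Here $\mathbb X_k=z_{k-1}\cdots z_0$ and $\mathbb X_0=I$.

*Proof.* For any bounded gains, (2.2) has a bounded positive semidefinite solution. If $u=\Pi^1x+e$ and $v=\Pi^2x$, telescoping gives

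$$2\mathcal J_1=\langle T_0^1\xi,\xi\rangle+\sum_{k<N}\mathbb E\Big[2\langle\mathcal E^1_kx_k,e_k\rangle+\big\langle(R_k+\mathbb E_k[b_k^\top T^1_{k+1}b_k])e_k,e_k\big\rangle\Big].\tag{2.3}$$

Every deviation of Player 1 has this form, which proves (i) for that player.

For (ii), fix the gains. Then $\mathcal J_1$ is a quadratic form in $(\xi,\Sigma^1,\Sigma^2)$, so its gradient in $\Sigma^1$ is linear in this triple. At equilibrium the gradient vanishes for every $\xi$. Subtracting the case $\xi=0$ shows that it vanishes at $(\xi,0,0)$, where by (2.3) it equals $(\mathcal E^1_k\mathbb X_k\xi)_k$. Player 2 is treated in the same way. ∎

We perturb a game with constant coefficients $\bar\vartheta=(A,B,\dots,S)$.

**Assumption 2.2.** The matrices $R$, $S$, $Q-L^\top R^{-1}L$ and $P-M^\top S^{-1}M$ are positive definite. Equations (2.1)–(2.2) with coefficients $\bar\vartheta$ have a constant solution $(\bar T,\bar\Pi)$ with $\bar T^i\succ0$ and invertible stage matrix $\bar\Upsilon$.

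This assumption does not depend on the choice of noise. The *size* of the data $(\vartheta,T_N)$ is

$$\varepsilon=\max\Big\{\max_k\|\vartheta_k-\bar\vartheta\|,\ \|T_N-\bar T\|\Big\}.$$

Adapted data of small size satisfy Assumption 2.1.

**Definition 2.1.** The solution $\bar T$ is *$\mathfrak N$-robust* if there are $\varepsilon_0,K>0$ with the following property. For every horizon $N$, every $\mathfrak N$-noise and all data of size $\varepsilon\le\varepsilon_0$, the CCREs have a solution with $\max_k\|T_k-\bar T\|\le K\varepsilon$.

## 3. Linearized CCREs and the Robustness Threshold

Assumption 2.2 holds throughout this section.

The matrices $T_{k+1}$ enter (2.1)–(2.2) only through the three moments $\mathbb E_k[\omega_k^jT_{k+1}]$, $j=0,1,2$. Where the stage matrix is invertible, $\Pi_k$ and $T_k$ are fixed rational functions of $\vartheta_k$ and these moments. We write $T_k=\Psi_k(\vartheta_k,T_{k+1})$. The derivative of $\Psi_k$ in $T_{k+1}$ at $(\bar\vartheta,\bar T)$ is

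$$\mathcal A_kX=\mathbb E_k[\mathcal L(\omega_k)X],$$

where the linear map $\mathcal L(w):\mathbb H\to\mathbb H$ is a quadratic polynomial in $w$, given in Appendix A.

Since $\mathbb E_k|\omega_k|\le\mathbb E_k\omega_k^2=1$, each of the three moments of $X$ is bounded by $\|X\|$. Taylor's formula therefore gives constants $\eta_0,K_0>0$, independent of $k$ and of the noise, with the following property. If $\vartheta,\vartheta',T,T'$ are within $\eta\le\eta_0$ of their reference values, then the weights are positive definite, the stage matrices are uniformly invertible, and

$$\|\Psi_k(\vartheta,T)-\Psi_k(\vartheta',T')-\mathcal A_k(T-T')\|\le K_0\eta\|T-T'\|+K_0\|\vartheta-\vartheta'\|.\tag{3.1}$$

For a seminorm $h$ on $\mathbb H$, define the seminorm

$$(\mathcal Gh)(y)=\sup_{\mu\in\mathfrak N}\int h(\mathcal L(w)^*y)\,\mu(dw).$$

The map $\mathcal G$ is monotone, positively homogeneous and countably subadditive. Put $g_j=\mathcal G^j|\cdot|$ and $\alpha_j=\max_{|y|=1}g_j(y)$. Then $\alpha_{i+j}\le\alpha_i\alpha_j$, so we may define

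$$\varrho=\varrho(\mathfrak N)=\lim_{j\to\infty}\alpha_j^{1/j}=\inf_{j\ge1}\alpha_j^{1/j}.$$

For i.i.d. noise this is the $1$-radius

$$\varrho(\{\mu\})=\lim_{j\to\infty}\big(\mathbb E|\mathcal L(\omega_0)\cdots\mathcal L(\omega_{j-1})|\big)^{1/j}.$$

The Jacobian of the deterministic recursion is $\bar{\mathcal L}=\int\mathcal L\,d\mu$, which is the same for every $\mu\in\mathfrak N_*$. Put $\varrho_0=\operatorname{spr}\bar{\mathcal L}$. Jensen's inequality gives $\varrho_0\le\varrho$.

The next two propositions describe $\varrho$ from above and from below.

**Proposition 3.1.** For every $s>\varrho$ there are a norm $|\cdot|_s$ on $\mathbb H$, with essential supremum $\|\cdot\|_s$, and constants $\eta_s\in(0,\eta_0]$ and $K_s$ with the following property. For every $\mathfrak N$-noise, $\|\mathcal A_kX\|_s\le s\|X\|_s$, and

$$\|\Psi_k(\vartheta,T)-\Psi_k(\vartheta',T')\|_s\le s\|T-T'\|_s+K_s\|\vartheta-\vartheta'\|\tag{3.2}$$

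whenever the arguments are within $\eta_s$ of their reference values.

*Proof.* Take $t\in(\varrho,s)$. The norm $h=\sum_{j\ge0}t^{-j}g_j$ satisfies $\mathcal Gh\le th$. Let $|\cdot|_s$ be its dual norm. For every $y\in\mathbb H$,

$$\langle y,\mathcal A_kX\rangle\le\|X\|_s\,\mathbb E_k\,h(\mathcal L(\omega_k)^*y)\le t\,h(y)\|X\|_s .$$

Hence $\|\mathcal A_kX\|_s\le t\|X\|_s$. Inequality (3.2) follows from (3.1) when $\eta_s$ is small. ∎

**Proposition 3.2.** For every $0<r<\varrho$ there are an $\mathfrak N$-noise and an adapted $\mathbb H$-valued process $Y$ such that

$$|Y_k|\le|Y_0|=1,\qquad \mathcal A_kY_{k+1}=rY_k\qquad(k\ge0).$$

*Proof.* **Step 1: An expanded seminorm.** Take $t\in(r,\varrho)$ and put $h_J=\max_{0\le j\le J}t^{-j}g_j$. By monotonicity,

$$h_J\le|\cdot|+t^{-1}\mathcal Gh_J .$$

The maximum of $h_J$ on the unit sphere is at least $(\varrho/t)^J$, which tends to infinity. Divide $h_J$ by this maximum. A subsequence then converges, uniformly on the sphere, to a seminorm $h\ne0$. Since $|h'-h''|\le\epsilon|\cdot|$ implies $|\mathcal Gh'-\mathcal Gh''|\le\epsilon\alpha_1|\cdot|$, the limit satisfies $\mathcal Gh\ge th$.

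**Step 2: An expanded polytope.** Let $\mathcal K$ be the symmetric compact convex set with support function $h$. Choose $\beta\in(r/t,1)$ and a symmetric polytope $\mathcal P$ with $\beta\mathcal K\subseteq\mathcal P\subseteq\mathcal K$. Its support function $p$ satisfies $\mathcal Gp\ge\beta tp$. Set

$$\mathcal B=\Big\{\int\mathcal L(w)\phi(w)\,\mu(dw):\ \mu\in\mathfrak N,\ \ \phi:\mathbb R\to\mathcal P\text{ Borel}\Big\}.$$

Taking for $\phi(w)$ the first vertex that maximizes $\langle\mathcal L(w)^*y,\cdot\rangle$ shows that $\mathcal B$ has support function $\mathcal Gp$.

The set $\mathcal B$ is symmetric, and it is convex. Indeed, a convex combination with weights $\lambda_i$ of the points represented by $(\mu_i,\phi_i)$ is represented by

$$\mu=\sum_i\lambda_i\mu_i,\qquad \phi=\frac{\sum_i\lambda_if_i\phi_i}{\sum_i\lambda_if_i},\qquad f_i=\frac{d\mu_i}{d(\sum_j\mu_j)},\tag{3.3}$$

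with $0/0=0$. Thus the closure of $\mathcal B$ contains $\beta t\mathcal P$. Since $0$ lies in the relative interior of $\mathcal B$ and $r<\beta t$, we obtain $r\mathcal P\subseteq\mathcal B$.

**Step 3: The process.** For each vertex $e_i$ of $\mathcal P$, represent $re_i$ by a pair $(\mu_i,\phi_i)$. Triangulate $\mathcal P$ using its vertices, and apply (3.3) with barycentric weights. This gives pairs $(\mu_Y,\phi_Y)$, Borel in $Y\in\mathcal P$, with $\int\mathcal L\phi_Y\,d\mu_Y=rY$.

Let $Y_0$ be a point of $\mathcal P$ of largest norm. Given the past, draw $\omega_k$ from $\mu_{Y_k}$ and put $Y_{k+1}=\phi_{Y_k}(\omega_k)$. Dividing the process by $|Y_0|$ finishes the construction. ∎

We can now prove the main result.

**Theorem 3.3.** Let Assumption 2.2 hold. Then $\bar T$ is $\mathfrak N$-robust if and only if $\varrho(\mathfrak N)<1$. In that case, for data of sufficiently small size $\varepsilon$, the solution of the CCREs is unique. It yields a closed-loop Nash equilibrium with $\max_k\|\Pi_k-\bar\Pi\|=O(\varepsilon)$, uniformly in the horizon and the $\mathfrak N$-noise.

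*Proof.* **Necessity.** Suppose that $\bar T$ is robust with constant $K$ and that $\varrho\ge1$. Fix $N$ and $r\in(0,1)$, and take the noise and the process $Y$ of Proposition 3.2. Put $(Q_k,P_k)=(Q,P)+\varepsilon Y_k$ and leave all other data at their reference values. These data have size $\varepsilon$, and

$$\Psi_k(\vartheta_k,\cdot)=\Psi_k(\bar\vartheta,\cdot)+\varepsilon Y_k .$$

For small $\varepsilon$, robustness and (3.1) show that $X_k=T_k-\bar T$ satisfies

$$X_k=\varepsilon Y_k+\mathcal A_kX_{k+1}+O(\varepsilon^2),\qquad X_N=0 .$$

Therefore $X_0=\varepsilon(1+r+\dots+r^{N-1})Y_0+O(\varepsilon^2)$. Letting $\varepsilon\to0$ and then $r\to1$ gives $K\ge N$. This is impossible, because $N$ is arbitrary.

**Sufficiency.** Take $s\in(\varrho,1)$. Choose $K'\ge K_s/(1-s)$ with $|\cdot|_s\le K'|\cdot|$. Then $\|T_N-\bar T\|_s\le K'\varepsilon$. Suppose that the same bound holds at time $k+1$, and that $\varepsilon$ is small enough for (3.2) to apply. Then $T_k$ is defined and

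$$\|T_k-\bar T\|_s\le sK'\varepsilon+K_s\varepsilon\le K'\varepsilon .$$

Backward induction gives a solution with uniformly invertible stage matrices, which is therefore unique. The gains are Lipschitz functions of $\vartheta_k$ and of the moments of $T_{k+1}$. Proposition 2.2(i) completes the proof. ∎

Above the threshold, robustness fails at an exponential rate.

**Theorem 3.4.** Let Assumption 2.2 hold and let $\varrho>1$. There is $\delta_0>0$ with the following property. For each $r\in[\varrho^{2/3},\varrho)$ there is an $\mathfrak N$-noise such that, for every $\delta\in(0,\delta_0]$, equations (2.1)–(2.2) with the constant coefficients $\bar\vartheta$ have a solution on all $k\ge0$, with invertible stage matrices, satisfying

$$\|T_k-\bar T\|\le2\delta r^{-k},\qquad |T_0-\bar T|\ge\delta/2 .$$

In particular, for every $N$ and a suitable $\mathfrak N$-noise, a terminal perturbation of size at most $3\delta_0\varrho^{-N}$ moves $T_0$ by at least $\delta_0/2$.

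*Proof.* We use the Lyapunov–Perron method. Fix $s\in(\varrho,\varrho^{4/3})$. By Proposition 3.1, the operator $\mathcal A_k\cdots\mathcal A_{j-1}$ has norm at most $K_1s^{j-k}$, for a constant $K_1$ independent of the noise. Take the noise and the process $Y$ of Proposition 3.2, and put

$$\mathcal R_j(X)=\Psi_j(\bar\vartheta,\bar T+X)-\bar T-\mathcal A_jX .$$

On adapted sequences with $[X]:=\sup_kr^k\|X_k\|\le2\delta$, define

$$(\mathcal SX)_k=\delta r^{-k}Y_k+\sum_{j\ge k}\mathcal A_k\cdots\mathcal A_{j-1}\mathcal R_j(X_{j+1}),$$

where the empty product is the identity. If $2\delta\le\eta_0$, then (3.1) gives

$$\|\mathcal R_j(X_{j+1})-\mathcal R_j(X'_{j+1})\|\le2K_0\delta r^{-2j}[X-X'] .$$

Since $r^2\ge\varrho^{4/3}>s$, summation yields

$$[\mathcal SX-\mathcal SX']\le\frac{2K_0K_1\delta}{1-s\varrho^{-4/3}}\,[X-X'] .$$

Choose $\delta_0\le\eta_0/2$, independently of $r$, so that this factor is at most $1/4$. As $[\mathcal S0]=\delta$, the map $\mathcal S$ is a contraction of the ball $[X]\le2\delta$ into itself.

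Its fixed point satisfies $|X_0-\delta Y_0|\le\delta/2$ and $X_k=\mathcal A_kX_{k+1}+\mathcal R_k(X_{k+1})$. Hence $T=\bar T+X$ is the required solution. For the last assertion, choose $r$ with $2r^{-N}\le3\varrho^{-N}$ and use $T_N$ as the pair of terminal weights. ∎

When $\varrho_0<1<\varrho$, the harm done by random coefficients depends on how much of the past they remember. Say that data have *memory $d$* if each $\vartheta_k$, and also $T_N$, is a function of the at most $d$ immediately preceding noise values.

Let $\varepsilon_d(\delta)$ be the supremum of those $\varepsilon$ such that, on every horizon, all data of memory $d$ and size at most $\varepsilon$ admit a solution with $\max_k\|T_k-\bar T\|<\delta$.

**Theorem 3.5.** Let Assumption 2.2 hold, let $\mathfrak N=\{\mu\}$, and suppose that $\varrho_0<1<\varrho$. For $0<\delta\le\delta_0/2$,

$$\lim_{d\to\infty}\varepsilon_d(\delta)^{1/d}=1/\varrho .$$

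*Proof.* Apply Theorem 3.4 with $2\delta$ in place of $\delta$, stop the solution at $N=d$, and let $r\to\varrho$. This gives $\varepsilon_d(\delta)\le4\delta\varrho^{-d}$.

For the lower bound, fix $s>\varrho$. Choose $\gamma<1$ and a norm $|\cdot|_0$ in which $\bar{\mathcal L}$ has norm less than $\gamma$. Take data of memory $d$ and size $\varepsilon$, in Borel versions that obey the size bound everywhere, and put $\zeta=\varepsilon s^d$. The constants below do not depend on $N$ or $d$.

Suppose that $T_j$ is defined and within $\eta_s$ of $\bar T$ for all $j>k$. Then $T_k$ is defined. By independence, each $T_j$ with $j\ge k$ has memory $d$.

Freeze two histories up to time $k-1$ and continue both with the same future noise. The two resulting sets of coefficients differ by at most $2\varepsilon$. At time $\min(k+d,N)$, the two solutions either coincide or are terminal values differing by at most $2\varepsilon$. At most $d$ applications of (3.2) now bound the difference of the two values of $T_k$ by $K_2\zeta$. Hence

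$$\|T_k-\mathbb ET_k\|\le K_2\zeta ,$$

and the same bound holds at time $k+1$.

In $T_k=\Psi_k(\vartheta_k,T_{k+1})$, replace the arguments by $(\bar\vartheta,\mathbb ET_{k+1})$ at a cost of $O(\zeta)$. If $\eta_s$ was chosen small enough, (3.1) gives

$$|\mathbb ET_k-\bar T|_0\le\gamma\,|\mathbb ET_{k+1}-\bar T|_0+K_3\zeta .$$

Iterating this inequality from time $N$ gives $\|T_k-\bar T\|\le K_4\zeta$. The induction closes when $\zeta$ is small. Thus $\varepsilon_d(\delta)\ge c\,s^{-d}$ with $c=c(s,\delta)>0$. Finally let $s\downarrow\varrho$. ∎

**Remark 3.1.**

(i) The instability is strategic. It comes from the terms $\Gamma_1,\Gamma_2$ in Appendix A, which measure the effect of each player's gain on the other's cost. If both vanish, then $\mathcal L(w)X=(\bar z^\top X^i\bar z)_{i=1,2}$. By (2.2), $\mathbb E_k[\bar z^\top\bar T^i\bar z]\preceq\gamma\bar T^i$ for some $\gamma<1$. So $\mathcal A_k$ shrinks the set $\{-\bar T^i\preceq X^i\preceq\bar T^i\}$ by the factor $\gamma$, and Proposition 3.2 forces $\varrho\le\gamma$.

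(ii) The solutions in Theorem 3.4 give further equilibria of the *unperturbed* infinite-horizon game. Indeed, any deviation of finite cost has $\mathbb E|x_N|^2\to0$, so one may let $N\to\infty$ in (2.3).

## 4. Closed-Loop Solvability for a Scalar State

Let $n=1$, with $m$ and $l$ arbitrary. By Appendix A, the linearization factors as

$$\mathcal L(w)=(\bar A+w\bar D)\,W(w),\qquad W(w)=W_0+wW_1 .$$

Here $\bar A,\bar D$ are the closed-loop coefficients, and $W_0,W_1$ are real $2\times2$ matrices that need not commute.

**Theorem 4.1.** Let Assumption 2.2 hold with $n=1$. Then

$$\varrho(\mathfrak N_*)^2=(\bar A^2+\bar D^2)\,\operatorname{spr}(W_0\otimes W_0+W_1\otimes W_1).\tag{4.1}$$

Consequently, $\bar T$ is $\mathfrak N_*$-robust if and only if the right-hand side is less than one.

*Proof.* **Step 1: A moment problem.** Let $p,q\ge0$ be polynomials of degree at most two. Their integrals $\bar p,\bar q$ are the same for all $\mu\in\mathfrak N_*$. We claim that

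$$\sup_{\mu\in\mathfrak N_*}\int\sqrt{pq}\,d\mu=\sqrt{\bar p\bar q}.\tag{4.2}$$

The Cauchy–Schwarz inequality gives the upper bound and settles the case $\bar p\bar q=0$. Otherwise, normalize so that $\bar p=\bar q=1$. Then $p-q=\alpha(w^2-1)+\beta w$ for some real $\alpha,\beta$. Consider the two-point laws

$$\mu_t=\frac{\delta_t+t^2\delta_{-1/t}}{1+t^2}\in\mathfrak N_*,\qquad t>0 .$$

If $\alpha\ne0$, the roots of $p-q$ are $t$ and $-1/t$ for some $t>0$. Then $p=q$ on the support of $\mu_t$, and the bound is attained. If $\alpha=0$, then $\sqrt{pq}\ge p-|\beta w|$, and $\int|w|\,d\mu_t\to0$ as $t\to0$. This proves (4.2).

**Step 2: Quadratic seminorms are preserved.** For $Z\succeq0$ put

$$h_Z(y)=(y^\top Zy)^{1/2},\qquad \mathcal W(Z)=W_0ZW_0^\top+W_1ZW_1^\top .$$

Apply (4.2) to $p=(\bar A+w\bar D)^2$ and $q=y^\top W(w)ZW(w)^\top y$. This gives

$$\mathcal Gh_Z=(\bar A^2+\bar D^2)^{1/2}\,h_{\mathcal W(Z)} .$$

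Therefore $\alpha_j^2=(\bar A^2+\bar D^2)^j\,\lambda_{\max}(\mathcal W^j(I))$. The map $\mathcal W^j$ is completely positive, so $\lambda_{\max}(\mathcal W^j(I))$ is its operator norm with respect to the spectral norm on matrices. Gelfand's formula now gives (4.1), and Theorem 3.3 gives the last assertion. ∎

When the noise multiplies only the state, the formula yields a sharp condition on the uncontrolled system.

**Proposition 4.2.** Let Assumption 2.2 hold with $n=1$ and with the reference values $E,F,L,M$ equal to zero. Put

$$\sigma_1=\bar T^1BR^{-1}B^\top,\qquad \sigma_2=\bar T^2CS^{-1}C^\top,\qquad \sigma=1+\sigma_1+\sigma_2,$$

$$\gamma_\pm=\sigma^{-2}\Big(\sqrt{(1+\sigma_1)(1+\sigma_2)}\pm\sqrt{\sigma_1\sigma_2}\Big)^2 .$$

Then

$$\varrho_0=\frac{\gamma_+A^2}{\sigma}+D^2,\qquad \varrho(\mathfrak N_*)^2=\Big(\frac{A^2}{\sigma^2}+D^2\Big)\big(\gamma_+^2A^2+D^2\big).$$

If $A^2+D^2\le1$, then $\bar T$ is $\mathfrak N_*$-robust. For every $c>1$, some game of this type has $A^2+D^2=c$ and $\varrho_0<1<\varrho(\mathfrak N_*)$.

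*Proof.* Equations (2.1) give $\bar A=A/\sigma$ and $\bar D=D$. In the coordinates $\xi_i=X^i/\bar T^i$, equation (A.1) gives

$$B\pi^1=-\sigma_1(B\pi^1+C\pi^2+\xi_1\bar z),\qquad C\pi^2=-\sigma_2(B\pi^1+C\pi^2+\xi_2\bar z).$$

Solving these equations and substituting in (A.2), we find that in the same coordinates

$$W(w)=(\bar A+wD)I+\frac{2\bar A}{\sigma}\begin{pmatrix}\sigma_1\sigma_2&-\sigma_2(1+\sigma_1)\\-\sigma_1(1+\sigma_2)&\sigma_1\sigma_2\end{pmatrix}.$$

Thus $W_1=DI$, and $W_0$ has eigenvalues $\gamma_\pm A$. The two formulas follow from $\bar{\mathcal L}=\bar AW_0+D^2I$ and (4.1).

The AM–GM inequality gives $\gamma_+\le1$, with equality when $\sigma_1=\sigma_2$. Also $\bar A^2+D^2<1$, by (2.2) and $Q>0$. Hence $A^2+D^2\le1$ implies $\varrho(\mathfrak N_*)<1$.

Given $c>1$, choose $D^2\in(1/c,1)$ and $A^2=c-D^2$, and take

$$B=C=\sqrt t,\qquad R=S=1,\qquad Q=P=1-D^2-\frac{(1+t)A^2}{(1+2t)^2}.\tag{4.3}$$

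For large $t$, Assumption 2.2 holds with $\bar T=(1,1)$. As $t\to\infty$, we have $\varrho_0\to D^2<1$ and $\varrho(\mathfrak N_*)^2\to cD^2>1$. ∎

**Remark 4.1.** Robustness is not determined by the first two moments of the noise. In the game (4.3) the matrices $W(w)$ are simultaneously diagonalizable, so

$$\varrho(\{\mu\})=\max_\pm\int|(\bar A+wD)(\gamma_\pm A+wD)|\,d\mu .$$

Take $A=2$, $D=2/3$ and $t=12$. Fair $\pm1$ noise gives $\varrho=104/75>1$. Noise equal to $0$ with probability $8/9$, and to $\pm3$ with probability $1/18$ each, gives $\varrho=\varrho_0=136/225<1$.

Once a control enters the noise term, no stability margin of the uncontrolled system is enough, and existence itself can be lost. Consider the scalar game

$$x_{k+1}=\lambda(u_k+v_k)+(Dx_k+u_k)\omega_k,\qquad R=2,\quad S=1,\quad L=M=0 .\tag{4.4}$$

**Theorem 4.3.** There are absolute constants $D_*\in(0,1)$ and $\Lambda_*>1$ with the following property. Let the noise be i.i.d. with a symmetric atomless law $\mu\in\mathfrak N_*$. Let $F_\mu$ be its distribution function and put $\kappa=\mathbb E|\omega_0|$. Suppose that

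$$0<D\le D_*,\qquad \Lambda:=\kappa\lambda D^2/16\ge\Lambda_* .$$

Then there are constants $Q,P>0$ for which the game (4.4) satisfies both of the following.

(i) Assumption 2.2 holds with $\bar T=(1,1)$, and $\varrho_0\le1/2$. For any fixed nonnegative deterministic terminal weights, the CCREs are uniquely solvable for every $N$, and $T_0\to(1,1)$ as $N\to\infty$.

(ii) For every $N\ge3$ and every $\varepsilon\in[\Lambda^{1-N},1]$, the game with terminal weights

$$G_N=1,\qquad H_N=1+\varepsilon F_\mu(\omega_0)\operatorname{sgn}(\omega_1\omega_2\cdots\omega_{N-1})$$

has no closed-loop Nash equilibrium.

*Proof.* In this proof $|\cdot|$ is the maximum norm on $\mathbb R^2$. We write $\mathbf 1=(1,1)$, $h=\lambda^{-2}$ and $f(\nu)=\nu_2-\nu_1$.

**Step 1: One stage.** Suppose that

$$T^i_{k+1}=\tau_i+\frac{\nu_i}{\kappa\lambda}\operatorname{sgn}\omega_k ,$$

with $\tau,\nu$ known at time $k$. By symmetry of $\mu$, the three moments of $T^i_{k+1}$ are $\tau_i$, $\nu_i/\lambda$ and $\tau_i$. Make the invertible substitution

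$$\Pi^1_k=D(y-1),\qquad \Pi^2_k=D(hp+1-y),$$

so that $z_k=D(p/\lambda+y\omega_k)$. Equations (2.1) become

$$(2+\tau_1+\nu_1)y+(\tau_1+h\nu_1)p=2,\qquad (1-\nu_2)y-(\tau_2+h)p=1 .$$

They are uniquely solvable when

$$\Delta:=(2+\tau_1+\nu_1)(\tau_2+h)+(\tau_1+h\nu_1)(1-\nu_2)$$

is nonzero. In all cases they imply

$$\Delta\,y=2(\tau_2+h)+\tau_1+h\nu_1 .\tag{4.5}$$

When $\Delta\ne0$, equation (2.2) reads $T_k=(Q,P)+D^2\phi(\tau,\nu,h)$, where

$$\begin{aligned}
\phi_1&=2(y-1)^2+\tau_1(hp^2+y^2)+2h\nu_1py,\\
\phi_2&=(hp+1-y)^2+\tau_2(hp^2+y^2)+2h\nu_2py .
\end{aligned}$$

The rational map $\phi$ does not involve $D$ or $\mu$. At $\tau=\mathbf 1$ and $h=0$ we have

$$\Delta=4-f(\nu),\qquad y=\frac3{4-f(\nu)},\qquad \phi=\big(2(y-1)^2+y^2,\ (y-1)^2+y^2\big).$$

It follows that $\partial_\nu\phi(\mathbf 1,0,0)\nu=\frac3{32}f(\nu)(1,2)$.

**Step 2: Choice of constants.** Let $\phi^{\rm ev}$ and $\phi^{\rm odd}$ be the even and odd parts of $\phi$ in $\nu$. By continuity there are absolute constants $\eta\in(0,1/2)$ and $K_*\ge1$ such that the following hold for $|\tau-\mathbf 1|\le\eta$ and $0\le h\le\eta$.

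(a) For $|\nu|\le15$, we have $|\Delta-4+f(\nu)|\le1/2$, and the right-hand side of (4.5) is at least $2$.

(b) For $|\nu|\le\eta$, the map $\phi$ is $K_*$-Lipschitz in each of $\tau$ and $\nu$, and

$$\big|\phi^{\rm odd}(\tau,\nu,h)-\tfrac3{32}f(\nu)(1,2)\big|\le|\nu|/300 .$$

Put

$$D_*^2=\min\{\eta/2,\ 1/(2K_*)\},\qquad \Lambda_*=15/\eta,\qquad (Q,P)=\mathbf 1-D^2\phi(\mathbf 1,0,h).$$

Since $\kappa\le1$, the hypotheses give $\lambda\ge\kappa\lambda\ge16\Lambda$. In particular $h\le\eta$.

**Step 3: Deterministic weights.** For $\nu=0$ and $\tau\ge0$ we have $\Delta\ge2h>0$, so every stage is uniquely solvable.

For $\tau>0$, the gain equations are the first-order conditions for minimizing the convex function

$$\mathbb Ez_k^2+2(\Pi_k^1)^2/\tau_1+(\Pi_k^2)^2/\tau_2 .$$

Its value at zero gains is $D^2$. Hence $0\le\phi_i(\tau,0,h)\le\tau_i$, and so $Q,P\in[1-D^2,1]$. After the first backward step, the recursion therefore obeys

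$$1-D^2\le T^i_k\le1+D^2T^i_{k+1}.$$

It eventually enters the set $|\tau-\mathbf 1|\le2D^2\le\eta$. There it contracts towards its fixed point $\mathbf 1$ with factor $K_*D^2\le1/2$. This proves (i).

**Step 4: Amplification.** Let $\chi_k=\operatorname{sgn}(\omega_1\cdots\omega_{k-1})$, with $\chi_1=1$. Let $t=\kappa\lambda\varepsilon F_\mu(\omega_0)$, which is uniform on $[0,\kappa\lambda\varepsilon]$. For now, regard $t\ge0$ as a parameter.

As long as the stages are uniquely solvable, Step 1 gives

$$T_k=\tau(k)+\frac{\chi_k\,\nu(k)}{\kappa\lambda}\qquad(2\le k\le N).$$

Here $\tau(N)=\mathbf 1$, $\nu(N)=(0,t)$, and

$$\begin{aligned}
\tau(k)&=(Q,P)+D^2\phi^{\rm ev}(\tau(k+1),\nu(k+1),h),\\
\nu(k)&=16\Lambda\,\phi^{\rm odd}(\tau(k+1),\nu(k+1),h).
\end{aligned}$$

Consider the cone $\mathcal C=\{\nu:|\nu|\le3f(\nu)\}$, which contains $\nu(N)$. If $|\tau-\mathbf 1|\le\eta$, $|\nu|\le\eta$ and $\nu\in\mathcal C$, then (b) gives

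$$f(\phi^{\rm odd})\ge\Big(\frac3{32}-\frac2{100}\Big)f(\nu)\ge\frac{f(\nu)}{16},\qquad |\phi^{\rm odd}|\le\Big(\frac6{32}+\frac1{100}\Big)f(\nu)\le3f(\phi^{\rm odd}).$$

So if these three conditions hold at time $k+1$, then stage $k$ is uniquely solvable by (a), and

$$|\tau(k)-\mathbf 1|\le2K_*D^2\eta\le\eta,\qquad \nu(k)\in\mathcal C,\qquad f(\nu(k))\ge\Lambda f(\nu(k+1)).\tag{4.6}$$

Let $[0,t_1]$ be the largest interval of parameters on which $|\nu(k)|\le\eta$ for all $3\le k\le N$. On this interval, (4.6) holds for $2\le k<N$, and all the iterates are continuous in $t$. By maximality, $|\nu(k)|=\eta$ at $t=t_1$ for some $k\ge3$. At that parameter $f(\nu(2))\ge\Lambda\eta/3\ge5$.

Let $t_2\in(0,t_1]$ be the first parameter with $f(\nu(2))=5$. By (4.6),

$$t_2\le5\Lambda^{2-N}\le\kappa\lambda\varepsilon .$$

On $[0,t_2]$ we have $|\nu(2)|\le15$. By (a), the stage-one determinant $\Delta(\tau(2),\nu(2),h)$ is positive at $t=0$ and negative at $t=t_2$. It therefore vanishes at some $t_0\in(0,t_2)$.

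**Step 5: No equilibrium exists.** Suppose that there is a closed-loop Nash equilibrium, and let $\hat T$ solve (2.2) with its gains. By Proposition 2.2(ii), equations (2.1) hold with $\hat T$ on the event $\{\mathbb X_k\ne0\}$.

The variable $\mathbb X_1=z_0$ is an affine function of $\omega_0$. If this function were identically zero, (2.1) at time $0$ would give $\Pi_0=0$, and then $z_0=D\omega_0$, a contradiction. Since $\mu$ is atomless, $\mathbb X_1\ne0$ a.s.

Put $\Omega_k=\{t\le t_2,\ \mathbb X_k\ne0\}$, which belongs to $\mathcal F_{k-1}$ for $k\ge1$. We claim that $\hat T_k=T_k$ on $\Omega_k$ for $2\le k\le N$. This is clear for $k=N$. If it holds at time $k+1$, then

$$\hat T_{k+1}z_k=T_{k+1}z_k\quad\text{on }\Omega_k,$$

because there either $z_k=0$ or $\mathbb X_{k+1}\ne0$. So on $\Omega_k$ we may replace $\hat T_{k+1}$ by $T_{k+1}$ in (2.1) and (2.2). For $k\ge2$, unique solvability of the stage then gives $\hat T_k=T_k$.

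For $k=1$, the same replacement shows that (4.5) holds a.s. on $\{t\le t_2\}$, with $(\tau,\nu)=(\tau(2),\nu(2))$. By (a),

$$\Delta(\tau(2),\nu(2),h)\,\big(1+\Pi^1_1/D\big)\ge2\qquad\text{a.s. on }\{t\le t_2\}.$$

The determinant is continuous in $t$ and vanishes at $t_0$. Every neighborhood of $t_0$ has positive probability. Hence $\Pi^1_1$ is not essentially bounded, which contradicts admissibility. This proves (ii). ∎

**Remark 4.2.** The mechanism is as follows. When one player's continuation weight is correlated with the noise, that player hedges by shifting the drift, and the other player resists. This conflict changes their costs by unequal amounts. The parity factor turns that difference into a larger correlation one step earlier.

The factor $F_\mu(\omega_0)$ serves only to cover a whole interval of values of $\varepsilon$. If $t$ is replaced by the constant $t_0$, the gain equations at time $1$ have no solution at all, bounded or not.

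## 5. Conclusion

Near a nondegenerate stationary equilibrium with positive definite weights, the CCREs with random coefficients are solvable with a horizon-independent linear error bound exactly when $\varrho<1$. The deterministic stability test $\varrho_0<1$ is necessary but not sufficient. For a scalar state, formula (4.1) decides robustness over all noises admitted in [4].

The condition $\varrho\ge1$ rules out robustness, but does not by itself assert that equilibria cease to exist. Theorem 4.3 shows that they can, even under exponentially small perturbations. We do not characterize solvability far from constant coefficients, and we have no closed form for $\varrho(\mathfrak N_*)$ when $n\ge2$.

## Appendix A. Notation for the Linearized CCREs

For the reference game, put

$$\bar A=A+B\bar\Pi^1+C\bar\Pi^2,\qquad \bar D=D+E\bar\Pi^1+F\bar\Pi^2,$$

$$\bar z=\bar A+w\bar D,\qquad b=B+wE,\qquad c=C+wF,$$

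$$\Gamma_1=C^\top\bar T^1\bar A+F^\top\bar T^1\bar D,\qquad \Gamma_2=B^\top\bar T^2\bar A+E^\top\bar T^2\bar D .$$

Vary the three moments of $T_{k+1}$ in the direction $(X,wX,w^2X)$, where $X=(X^1,X^2)\in\mathbb H$. Differentiating (2.1) gives the variation of the gains:

$$\binom{\pi^1}{\pi^2}=-\bar\Upsilon^{-1}\binom{b^\top X^1\bar z}{c^\top X^2\bar z}.\tag{A.1}$$

In the derivative of the $i$th equation of (2.2), the terms containing $\pi^i$ vanish because $\mathcal E^i_k=0$. What remains is

$$\mathcal L(w)X=\Big(\bar z^\top X^1\bar z+\Gamma_1^\top\pi^2+\pi^{2\top}\Gamma_1,\ \ \bar z^\top X^2\bar z+\Gamma_2^\top\pi^1+\pi^{1\top}\Gamma_2\Big).\tag{A.2}$$

For $n=1$ the scalar $\bar z$ factors out, so that $\mathcal L(w)=\bar z\,W(w)$ with

$$W(w)=W_0+wW_1=\bar zI_2-2\begin{pmatrix}0&\Gamma_1^\top\\ \Gamma_2^\top&0\end{pmatrix}\bar\Upsilon^{-1}\begin{pmatrix}b^\top&0\\0&c^\top\end{pmatrix}.$$
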